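# A Short Proof That the Extended McCormick Rules Are Valid for Empty Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract** McCormick's method relaxes a factorable function by passing a lower bound, an upper bound, a convex relaxation value and a concave relaxation value through each of its operations. Ye and Scott extended the method to *empty* arguments, in which these four values are inconsistent. Under their assumption on the library of univariate functions, they proved that the resulting natural McCormick extension is a relaxation function on its whole domain and is inclusion monotonic on nonempty arguments. This paper gives a short, self-contained proof of that theorem, with the same rules, hypotheses and conclusions. After a change of sign, every relaxation value computed by the rules is a maximum of one or two expressions of a single form, each built from a separable convex function. One lemma about this form then covers addition, multiplication and univariate composition together. No earlier result on McCormick relaxations is used.

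**Keywords** McCormick relaxations · Factorable functions · Inclusion monotonicity · Global optimization

## 1 Introduction

The rules of McCormick [4] build convex and concave relaxations of a function one operation at a time. They apply to any *factorable* function, that is, any finite composition of sums, products and univariate library functions. In the generalized form of [7], the inputs may themselves be relaxations. This makes the rules useful when some variables are defined implicitly by algebraic or differential equations.

To describe the result considered here, let $\mathbf g(\mathbf p)=\mathbf f(\mathbf x(\mathbf p))$, where $\mathbf f$ is factorable and $\mathbf p$ ranges over a convex set $P$. The rules take a tuple $(\mathbf x^{\rm L},\mathbf x^{\rm U},\mathbf x^{\rm cv}(\mathbf p),\mathbf x^{\rm cc}(\mathbf p))$, with $\mathbf x^{\rm cv}$ convex and $\mathbf x^{\rm cc}$ concave, and return a tuple of the same kind for $\mathbf g$. If the input has been tightened using constraints, as in [9], it may enclose no point at all for some infeasible $\mathbf p$. The classical theory excludes such inputs.

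Ye and Scott [10] modified the rules to admit them. With their rules, $\mathbf g^{\rm cv}$ is convex and $\mathbf g^{\rm cc}$ is concave on all of $P$, and the output encloses $\mathbf g(\mathbf p)$ whenever the input encloses $\mathbf x(\mathbf p)$. This requires suitable relaxations of the library functions (Assumption 1 below), and the intermediate interval bounds must lie in the domains of the operations. The objective of this paper is a simpler proof of their main result [10, Theorem 22 and Corollary 5], which appears here as Theorem 1.

The only earlier proof known to us is the one in [10]. It verifies five properties for each of three kinds of operation. One of these verifications, coherent inclusion monotonicity of the univariate rule, divides into twelve cases. Two others, inclusion monotonicity of the product and univariate rules on nonempty inputs, are reduced to Theorems 2.4.23 and 2.4.29 of Scott's thesis [6] by showing that the extended and classical rules agree there.

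The proof below treats all operations at once. To a separable convex function $h$ we attach an expression $h^\sharp$. For fixed bounds, $h^\sharp$ is convex and nondecreasing in $(\mathbf x^{\rm cv},-\mathbf x^{\rm cc})$, whether or not the input is empty. For a nonempty input, it equals the minimum of $h$ over the enclosed set. The first fact gives the properties that concern fixed bounds, and the second gives the rest. The twelve cases, the comparison with the classical rules and the theorems from [6] are no longer needed.

Several ingredients are known. Tsoukalas and Mitsos [8] read McCormick's composition rule as a minimization between the inner relaxations, and analyzed the product rule from the same viewpoint. The splitting of a convex function at its minimizer is the basis of the univariate rule in [10], and also appears in [11, Eq. (10)]. The composition rule for monotone convex functions is standard [1, §3.2.4], and separating increasing from decreasing dependence by doubling the variables is familiar from mixed monotone systems [2]. Deriving enclosures from inclusion monotonicity goes back to interval analysis [5], and the induction over operations follows [6,10]. What this paper adds is the common form of the extended rules, valid also for empty inputs, and the resulting proof.

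Section 2 reduces the desired properties to three conditions that are preserved by composition. Section 3 verifies these conditions for the elementary operations, §4 proves the main theorem, and §5 concludes.

## 2 McCormick Analysis in Signed Coordinates

Definitions 1 and 2 collect the terminology of [10]. Inequalities, maxima and minima of vectors are componentwise.

**Definition 1** Let $\mathbb{IR}^n$ be the set of nonempty compact boxes in $\mathbb R^n$. A *McCormick object* is a tuple $\mathcal X=(\mathbf x^{\rm L},\mathbf x^{\rm U},\mathbf x^{\rm cv},\mathbf x^{\rm cc})$ of vectors in $\mathbb R^n$ with $\mathbf x^{\rm L}\le\mathbf x^{\rm U}$. Its *interval part* is $X=[\mathbf x^{\rm L},\mathbf x^{\rm U}]$, and its *enclosure* is

$$\operatorname{Encl}(\mathcal X)=\{\mathbf x\in X:\mathbf x^{\rm cv}\le\mathbf x\le\mathbf x^{\rm cc}\}.$$

The object is *empty* if its enclosure is empty. The set of all objects is $\mathbb{MR}^n$, which we identify with the set of $n$-tuples of scalar objects. For $B\subset\mathbb R^n$, let $\mathbb IB$ be the set of boxes in $B$, and let $\mathbb MB$ be the set of objects with interval part in $\mathbb IB$. We write $\mathcal X\preceq\mathcal Y$ if $X\subset Y$, $\mathbf x^{\rm cv}\ge\mathbf y^{\rm cv}$ and $\mathbf x^{\rm cc}\le\mathbf y^{\rm cc}$.

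With the notation $\langle\mathbf x\rangle=(\mathbf x,\mathbf x,\mathbf x,\mathbf x)$, we have

$$\mathbf x\in\operatorname{Encl}(\mathcal X)\iff\langle\mathbf x\rangle\preceq\mathcal X. \tag{1}$$

**Definition 2** Two objects are *coherent* if they have the same interval part. Let $\mathbf f:D\subset\mathbb R^n\to\mathbb R^m$ and $\mathcal F:\mathcal D\subset\mathbb{MR}^n\to\mathbb{MR}^m$.

1. $\mathcal F$ is *coherent* if $\mathcal D$ contains every object coherent to one of its members and $\mathcal F$ maps coherent objects to coherent objects.
2. $\mathcal F$ is *coherently concave* if it is coherent and $\lambda\mathcal F(\mathcal X)+(1-\lambda)\mathcal F(\mathcal Y)\preceq\mathcal F(\lambda\mathcal X+(1-\lambda)\mathcal Y)$ for all coherent $\mathcal X,\mathcal Y\in\mathcal D$ and $\lambda\in[0,1]$. The convex combinations are taken entry by entry.
3. $\mathcal F$ is *inclusion monotonic* on a subset of $\mathcal D$ if $\mathcal X\preceq\mathcal Y$ implies $\mathcal F(\mathcal X)\preceq\mathcal F(\mathcal Y)$ on that subset. It is *coherently inclusion monotonic* if it is coherent and this implication holds for all coherent $\mathcal X,\mathcal Y\in\mathcal D$.
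4. $\mathcal F$ is a *McCormick extension* of $\mathbf f$ if $\langle\mathbf x\rangle\in\mathcal D$ and $\mathcal F(\langle\mathbf x\rangle)=\langle\mathbf f(\mathbf x)\rangle$ for all $\mathbf x\in D$.
5. $\mathcal F$ is a *relaxation function* for $\mathbf f$ if it is coherently concave and coherently inclusion monotonic, and $\mathbf f(\mathbf x)\in\operatorname{Encl}(\mathcal F(\mathcal X))$ whenever $\mathcal X\in\mathcal D\cap\mathbb MD$ and $\mathbf x\in\operatorname{Encl}(\mathcal X)$.

These notions become familiar ones after a change of sign. Write

$$\mathcal X=(X,\xi),\qquad \xi=(\mathbf x^{\rm cv},-\mathbf x^{\rm cc})\in\mathbb R^{2n}.$$

Then $(X,\xi)\preceq(Y,\eta)$ means that $X\subset Y$ and $\xi\ge\eta$. A function $\mathcal F$ is coherent exactly when its domain is $\mathbb D\times\mathbb R^{2n}$ for some set of boxes $\mathbb D$ and it has the form

$$\mathcal F(X,\xi)=(F(X),\Phi_X(\xi)). \tag{2}$$

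Call a map *monotone convex* if each of its components is convex and is nondecreasing in every argument. For a function of the form (2), coherent concavity says that every $\Phi_X$ has convex components, and coherent inclusion monotonicity says that these components are nondecreasing. Together, the two properties say that every $\Phi_X$ is monotone convex.

If $\Psi$ is monotone convex and $\Phi$ has convex components, then $\Psi\circ\Phi$ has convex components, because

$$\Psi(\Phi(\lambda\xi+(1-\lambda)\eta))\le\Psi(\lambda\Phi(\xi)+(1-\lambda)\Phi(\eta))\le\lambda\Psi(\Phi(\xi))+(1-\lambda)\Psi(\Phi(\eta)). \tag{3}$$

This gives the next statement [10, Theorem 1], which explains why relaxation functions are the goal.

**Proposition 1** *Let $\mathcal F:\mathcal D\to\mathbb{MR}^m$ be a relaxation function for $\mathbf f:D\to\mathbb R^m$, let $P$ be convex, and let $\mathbf x:P\to D$. Suppose that $\mathcal X(\mathbf p)=(\mathbf x^{\rm L},\mathbf x^{\rm U},\mathbf x^{\rm cv}(\mathbf p),\mathbf x^{\rm cc}(\mathbf p))\in\mathcal D\cap\mathbb MD$ for all $\mathbf p\in P$, with $\mathbf x^{\rm cv}$ convex and $\mathbf x^{\rm cc}$ concave. Put $\mathcal G(\mathbf p)=\mathcal F(\mathcal X(\mathbf p))$. Then $\mathcal G$ has a constant interval part, $\mathbf g^{\rm cv}$ is convex on $P$, and $\mathbf g^{\rm cc}$ is concave on $P$. Moreover, $\mathbf f(\mathbf x(\mathbf p))\in\operatorname{Encl}(\mathcal G(\mathbf p))$ whenever $\mathbf x(\mathbf p)\in\operatorname{Encl}(\mathcal X(\mathbf p))$.*

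*Proof* The interval part is $F(X)$, and $(\mathbf g^{\rm cv},-\mathbf g^{\rm cc})=\Phi_X\circ(\mathbf x^{\rm cv},-\mathbf x^{\rm cc})$ has convex components by (3). The last claim is part of Definition 2. □

The following three conditions will be carried through a computation.

**Definition 3** A function $\mathcal F:\mathcal D\to\mathbb{MR}^m$ is a *regular extension* of $\mathbf f:D\to\mathbb R^m$ if:

- **(R1)** $\mathcal F$ is a McCormick extension of $\mathbf f$.
- **(R2)** $\mathcal F$ is coherent and every $\Phi_X$ in (2) is monotone convex.
- **(R3)** Whenever $\langle\mathbf x\rangle\preceq\mathcal X\preceq\mathcal Y$ and $\mathcal Y\in\mathcal D$, we have $\mathbf x\in D$, $\mathcal X\in\mathcal D$ and $\langle\mathbf f(\mathbf x)\rangle\preceq\mathcal F(\mathcal X)\preceq\mathcal F(\mathcal Y)$.

A composition is always taken on the set where all of its stages are defined. A *selection* is a map $\mathbf v\mapsto(v_{i(1)},\dots,v_{i(d)})$, with repeated indices allowed. It acts in the same way on tuples of scalar objects.

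**Lemma 1**

1. *A selection of objects is a regular extension of the corresponding selection of real numbers.*
2. *If $\mathcal F$ is a regular extension of $\mathbf f$, then $\mathcal X\mapsto(\mathcal X,\mathcal F(\mathcal X))$ is a regular extension of $\mathbf x\mapsto(\mathbf x,\mathbf f(\mathbf x))$.*
3. *If $\mathcal F_1$ and $\mathcal F_2$ are regular extensions of $\mathbf f_1$ and $\mathbf f_2$, with matching dimensions, then $\mathcal F_2\circ\mathcal F_1$ is a regular extension of $\mathbf f_2\circ\mathbf f_1$.*

*Proof* The domain requirements in (R1)–(R3) are trivial in Part 1 and unchanged in Part 2. The other requirements can be checked one output coordinate at a time, and they hold for any output that copies an input. This proves Parts 1 and 2.

In Part 3, (R1) follows by applying (R1) twice. For (R2), the composition is defined at $(X,\xi)$ exactly when $X\in\mathbb D_1$ and $F_1(X)\in\mathbb D_2$. Its interval part is $F_2(F_1(X))$. Its second part is a composition of two monotone convex maps of $\xi$, which is nondecreasing and, by (3), convex.

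For (R3), let $\langle\mathbf x\rangle\preceq\mathcal X\preceq\mathcal Y$, where $\mathcal Y\in\mathcal D_1$ and $\mathcal F_1(\mathcal Y)\in\mathcal D_2$. By (R3) for $\mathcal F_1$, the chain $\langle\mathbf f_1(\mathbf x)\rangle\preceq\mathcal F_1(\mathcal X)\preceq\mathcal F_1(\mathcal Y)$ is defined and valid. Now apply (R3) for $\mathcal F_2$ to this chain. □

## 3 A Common Form for the Elementary Rules

This section shows that the rules of [10] are regular extensions of the elementary operations. For an object $\mathcal X$, put

$$\bar{\mathbf x}^{\rm cv}=\max(\mathbf x^{\rm L},\mathbf x^{\rm cv}),\qquad\bar{\mathbf x}^{\rm cc}=\min(\mathbf x^{\rm U},\mathbf x^{\rm cc}).$$

This is the Cut operation of [6,10]. Note that $\operatorname{Encl}(\mathcal X)=\{\mathbf x:\bar{\mathbf x}^{\rm cv}\le\mathbf x\le\bar{\mathbf x}^{\rm cc}\}$.

### 3.1 Separable Convex Functions

**Definition 4** A *minimizer* of a convex function $\varphi:\mathbb R\to\mathbb R$ is a point $\mu\in[-\infty,+\infty]$ such that $\varphi(t)\to\inf\varphi$ as $t\to\mu$. Given $\varphi$ and $\mu$, define for all $a,b\in\mathbb R$

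$$\varphi^\sharp(a,b)=\begin{cases}\varphi(\max(a,\mu))+\varphi(\min(b,\mu))-\varphi(\mu)&\text{if }\mu\in\mathbb R,\\ \varphi(a)&\text{if }\mu=-\infty,\\ \varphi(b)&\text{if }\mu=+\infty.\end{cases} \tag{4}$$

A *separable convex function* is a function $h(\mathbf x)=c+\sum_i\varphi_i(x_i)$ in which each $\varphi_i:\mathbb R\to\mathbb R$ is convex and comes with a chosen minimizer. For a linear summand $t\mapsto\alpha t$, we choose $-\infty$ if $\alpha\ge0$ and $+\infty$ otherwise, unless another minimizer is specified. For every object $\mathcal X$, put

$$h^\sharp(\mathcal X)=c+\sum_i\varphi_i^\sharp(\bar x_i^{\rm cv},\bar x_i^{\rm cc}).$$

**Lemma 2** *Let $h$ be a separable convex function on $\mathbb R^n$.*

1. *For each box $X$, the function $\xi\mapsto h^\sharp(X,\xi)$ is monotone convex on $\mathbb R^{2n}$.*
2. *If $\mathcal X$ is nonempty, then $h^\sharp(\mathcal X)=\min_{\operatorname{Encl}(\mathcal X)}h$.*

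*Proof* Sums of monotone convex functions are monotone convex, and an enclosure is a product of intervals. It therefore suffices to treat a single summand $\varphi$ with minimizer $\mu$.

If $\mu<r<s<t$, convexity gives $\varphi(s)\le\max(\varphi(r),\varphi(t))$, and letting $r\to\mu$ gives $\varphi(s)\le\varphi(t)$. Since $\varphi$ is continuous, it is nondecreasing on $\{t\in\mathbb R:t\ge\mu\}$. By symmetry, it is nonincreasing on $\{t\in\mathbb R:t\le\mu\}$.

Put $a=\bar x^{\rm cv}=\max(x^{\rm L},\xi_1)$ and $b=\bar x^{\rm cc}=\min(x^{\rm U},-\xi_2)$. If $\mu<+\infty$, then $\max(a,\mu)$ is convex and nondecreasing in $\xi$, and its values lie where $\varphi$ is nondecreasing. If $\mu>-\infty$, then $\min(b,\mu)$ is concave and nonincreasing in $\xi$, and its values lie where $\varphi$ is nonincreasing. As in (3), each of $\varphi(\max(a,\mu))$ and $\varphi(\min(b,\mu))$ is therefore monotone convex when it is defined. Up to a constant, (4) is the sum of those that are defined. This proves Part 1.

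If $\mathcal X$ is nonempty, then $a\le b$, and (4) equals $\varphi(a)$, $\varphi(\mu)$ or $\varphi(b)$ according as $\mu\le a$, $a\le\mu\le b$ or $b\le\mu$. By the monotonicity just shown, this value is the minimum of $\varphi$ on $[a,b]$. □

### 3.2 Addition, Multiplication and Univariate Composition

Let $\mathcal L$ be a library of functions $u:B\subset\mathbb R\to\mathbb R$. The following hypothesis is Assumption 1 of [10], and it is in force from here on.

**Assumption 1** For each $u\in\mathcal L$ and $X\in\mathbb IB$, we are given an interval $u(X)\in\mathbb{IR}$, functions $u^{\rm cv}(X,\cdot),u^{\rm cc}(X,\cdot):\mathbb R\to\mathbb R$ and points $x^{\min}(X),x^{\max}(X)\in[-\infty,+\infty]$. Whenever $X,Y\in\mathbb IB$ and $x\in X\subset Y$, they satisfy:

1. $u([x,x])=[u(x),u(x)]$ and $u(X)\subset u(Y)$.
2. $u^{\rm cv}(X,\cdot)$ and $-u^{\rm cc}(X,\cdot)$ are convex on $\mathbb R$, and $u^{\rm cv}(X,x)\le u(x)\le u^{\rm cc}(X,x)$.
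3. $x^{\min}(X)$ is a minimizer of $u^{\rm cv}(X,\cdot)$, and $x^{\max}(X)$ is a minimizer of $-u^{\rm cc}(X,\cdot)$.
4. $u^{\rm cv}(Y,x)\le u^{\rm cv}(X,x)$ and $u^{\rm cc}(Y,x)\ge u^{\rm cc}(X,x)$.
5. $u^{\rm cv}([x,x],x)=u^{\rm cc}([x,x],x)=u(x)$.

An *elementary operation* $o:B\to\mathbb R$ is either a member of $\mathcal L$, or addition or multiplication on $B=\mathbb R^2$. The next definition restates the rules in Definitions 12, 14 and 16 of [10].

**Definition 5** For $\mathcal X\in\mathbb MB$, the object $o(\mathcal X)=(z^{\rm L},z^{\rm U},z^{\rm cv},z^{\rm cc})$, with interval part $Z$, is defined as follows.

*Addition.* Here $Z=[x_1^{\rm L}+x_2^{\rm L},\,x_1^{\rm U}+x_2^{\rm U}]$, $z^{\rm cv}=\bar x_1^{\rm cv}+\bar x_2^{\rm cv}$ and $z^{\rm cc}=\bar x_1^{\rm cc}+\bar x_2^{\rm cc}$.

*Multiplication.* The endpoints of $Z$ are the least and greatest values of $q_1q_2$ over the corners $\mathbf q$ of $X$. Let $\psi_i^{\rm cv}(\alpha)$ be $\alpha\bar x_i^{\rm cv}$ if $\alpha\ge0$ and $\alpha\bar x_i^{\rm cc}$ otherwise, and let $\psi_i^{\rm cc}(\alpha)=-\psi_i^{\rm cv}(-\alpha)$. Then

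$$z^{\rm cv}=\max\left\{\psi_1^{\rm cv}(q_2)+\psi_2^{\rm cv}(q_1)-q_1q_2:\ \mathbf q=(x_1^{\rm L},x_2^{\rm L}),\ (x_1^{\rm U},x_2^{\rm U})\right\}, \tag{5}$$

$$z^{\rm cc}=\min\left\{\psi_1^{\rm cc}(q_2)+\psi_2^{\rm cc}(q_1)-q_1q_2:\ \mathbf q=(x_1^{\rm U},x_2^{\rm L}),\ (x_1^{\rm L},x_2^{\rm U})\right\}. \tag{6}$$

*Univariate functions.* Here $Z=u(X)$. The values $z^{\rm cv}$ and $z^{\rm cc}$ are given by the right-hand side of (4) at $(a,b)=(\bar x^{\rm cv},\bar x^{\rm cc})$, with $(\varphi,\mu)$ replaced by $(u^{\rm cv}(X,\cdot),x^{\min}(X))$ and by $(u^{\rm cc}(X,\cdot),x^{\max}(X))$, respectively.

All six relaxation values come from one construction.

**Definition 6** A *lower family* for a function $w:B\to\mathbb R$ assigns to each $X\in\mathbb IB$ a separable convex function $h_X$ such that

$$h_{[\mathbf x,\mathbf x]}(\mathbf x)=w(\mathbf x)\quad\text{and}\quad h_Y(\mathbf x)\le h_X(\mathbf x)\qquad\text{whenever }\mathbf x\in X\subset Y\in\mathbb IB. \tag{7}$$

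**Lemma 3** *For each elementary operation $o$, there are one or two lower families for $o$ such that, for every $\mathcal X\in\mathbb MB$, $z^{\rm cv}$ is the maximum of $h_X^\sharp(\mathcal X)$ over these families. The same holds for $-z^{\rm cc}$, with lower families for $-o$.*

*Proof* For addition, take $h_X(\mathbf x)=x_1+x_2$ for $z^{\rm cv}$ and $h_X(\mathbf x)=-x_1-x_2$ for $-z^{\rm cc}$.

For $u\in\mathcal L$, take $h_X=u^{\rm cv}(X,\cdot)$ and $h_X=-u^{\rm cc}(X,\cdot)$, with the minimizers in Assumption 1. Then (7) is Conditions 4 and 5 of that assumption.

For multiplication, let

$$\ell_{\mathbf q}(\mathbf x)=q_2x_1+q_1x_2-q_1q_2=x_1x_2-(x_1-q_1)(x_2-q_2).$$

Take $h_X=\ell_{\mathbf q}$ for each of the two corners in (5), and $h_X=-\ell_{\mathbf q}$ for each of the two corners in (6). For $\varphi(t)=\alpha t$, we have $\varphi^\sharp(\bar x_i^{\rm cv},\bar x_i^{\rm cc})=\psi_i^{\rm cv}(\alpha)$. Hence (5) and (6) read $z^{\rm cv}=\max_{\mathbf q}\ell_{\mathbf q}^\sharp(\mathcal X)$ and $-z^{\rm cc}=\max_{\mathbf q}(-\ell_{\mathbf q})^\sharp(\mathcal X)$. On $X$, the product $(x_1-q_1)(x_2-q_2)$ is nonnegative for the corners in (5) and nonpositive for those in (6). Therefore

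$$h_X(\mathbf x)=\pm x_1x_2-|x_1-q_1|\,|x_2-q_2|,\qquad\mathbf x\in X,$$

with the plus sign for (5) and the minus sign for (6). Each factor $|x_i-q_i|$ is the distance from $\mathbf x$ to a prescribed side of the box. It vanishes when $X=[\mathbf x,\mathbf x]$ and cannot decrease when the box is enlarged. This gives (7). □

**Proposition 2** *For each elementary operation $o$, the rule in Definition 5 is a regular extension of $o$.*

*Proof* The interval $Z$ depends only on $X$, is monotone in $X$ under inclusion, and equals $[o(\mathbf x),o(\mathbf x)]$ when $X=[\mathbf x,\mathbf x]$. For library functions, this is Condition 1 of Assumption 1. For sums and products, it holds because $Z$ is the exact range of $o$ on $X$. It remains to consider $z^{\rm cv}$ and $-z^{\rm cc}$, which we write as in Lemma 3.

(R1) The enclosure of $\langle\mathbf x\rangle$ is $\{\mathbf x\}$. Part 2 of Lemma 2 and the equality in (7) therefore give $z^{\rm cv}=z^{\rm cc}=o(\mathbf x)$.

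(R2) This follows from Part 1 of Lemma 2, since a finite maximum of monotone convex functions is monotone convex.

(R3) Let $\langle\mathbf x\rangle\preceq\mathcal X\preceq\mathcal Y\in\mathbb MB$. Then $\mathbf x\in X\subset Y\subset B$, which gives the domain requirements. Also, $\mathbf x\in\operatorname{Encl}(\mathcal X)\subset\operatorname{Encl}(\mathcal Y)$. For each lower family, Part 2 of Lemma 2 and the inequality in (7) give

$$h_Y^\sharp(\mathcal Y)=\min_{\operatorname{Encl}(\mathcal Y)}h_Y\le\min_{\operatorname{Encl}(\mathcal X)}h_Y\le\min_{\operatorname{Encl}(\mathcal X)}h_X=h_X^\sharp(\mathcal X).$$

Taking maxima over the families yields $o(\mathcal X)\preceq o(\mathcal Y)$. The same argument for the pair $\langle\mathbf x\rangle\preceq\mathcal X$, together with (R1), yields $\langle o(\mathbf x)\rangle\preceq o(\mathcal X)$. □

### 3.3 An Example with an Empty Argument

When the bounds are allowed to change, inclusion monotonicity can fail for empty inputs. Let $\mathcal X=(0,0,1,1)$, which is empty, and $\mathcal Y=(0,1,1,1)$, which is not. Then $\mathcal X\preceq\mathcal Y$, but the product rule gives

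$$\mathcal X\mathcal X=(0,0,0,0)\not\preceq(0,1,1,1)=\mathcal Y\mathcal Y.$$

Thus the restriction to nonempty objects in Part 3 of Theorem 1 below, which is also made in [10], cannot be removed.

## 4 The Natural McCormick Extension

**Definition 7** An *$\mathcal L$-computational sequence* $\mathcal S$ with $n$ inputs and $N$ factors consists of elementary operations $o_k:B_k\to\mathbb R$ and selections $\pi_k$ of their arguments, for $k=n+1,\dots,N$, together with an output selection $\pi_o$. Its *natural function* $\mathbf f_{\mathcal S}$ is computed by

$$(v_1,\dots,v_n)=\mathbf x,\qquad v_k=o_k(\pi_k(v_1,\dots,v_{k-1}))\quad(n<k\le N),\qquad\mathbf f_{\mathcal S}(\mathbf x)=\pi_o(v_1,\dots,v_N).$$

Its domain $D_{\mathcal S}$ is the set of $\mathbf x$ for which the argument of each $o_k$, in turn, lies in $B_k$. The *natural McCormick extension* $\mathcal F_{\mathcal S}$ is computed by the same recursion on McCormick objects, using Definition 5. Its domain $\mathcal D_{\mathcal S}$ is the set of objects for which the argument of each $o_k$, in turn, lies in $\mathbb MB_k$.

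**Theorem 1** (Ye and Scott [10, Theorem 22 and Corollary 5]) *Let $\mathcal L$ satisfy Assumption 1 and let $\mathcal S$ be an $\mathcal L$-computational sequence. Then:*

1. *$\mathcal F_{\mathcal S}$ is a McCormick extension of $\mathbf f_{\mathcal S}$.*
2. *$\mathcal F_{\mathcal S}$ is coherently concave and coherently inclusion monotonic on $\mathcal D_{\mathcal S}$.*
3. *$\mathcal F_{\mathcal S}$ is inclusion monotonic on the nonempty objects of $\mathcal D_{\mathcal S}$.*
4. *$\mathcal F_{\mathcal S}$ maps nonempty objects of $\mathcal D_{\mathcal S}$ to nonempty objects.*
5. *$\mathcal F_{\mathcal S}$ is a relaxation function for $\mathbf f_{\mathcal S}$ on $\mathcal D_{\mathcal S}$.*

*Proof* Let $\mathbf t_k(\mathbf v)=(\mathbf v,o_k(\pi_k(\mathbf v)))$ be the map that appends the $k$th factor, and let $\mathcal T_k$ be the same map on objects. By Proposition 2 and Lemma 1, $\mathcal T_k$ is a regular extension of $\mathbf t_k$. Definition 7 says that

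$$\mathbf f_{\mathcal S}=\pi_o\circ\mathbf t_N\circ\dots\circ\mathbf t_{n+1},\qquad\mathcal F_{\mathcal S}=\pi_o\circ\mathcal T_N\circ\dots\circ\mathcal T_{n+1},$$

with equality of domains. By Lemma 1 again, $\mathcal F_{\mathcal S}$ is a regular extension of $\mathbf f_{\mathcal S}$.

Parts 1 and 2 are (R1) and (R2). Now let $\mathcal X\preceq\mathcal Y$ lie in $\mathcal D_{\mathcal S}$, possibly with $\mathcal Y=\mathcal X$, and let $\mathbf x\in\operatorname{Encl}(\mathcal X)$. By (1) and (R3),

$$\langle\mathbf f_{\mathcal S}(\mathbf x)\rangle\preceq\mathcal F_{\mathcal S}(\mathcal X)\preceq\mathcal F_{\mathcal S}(\mathcal Y).$$

The second relation proves Part 3. By (1), the first says that $\mathbf f_{\mathcal S}(\mathbf x)\in\operatorname{Encl}(\mathcal F_{\mathcal S}(\mathcal X))$. This proves Part 4 and, with Part 2, Part 5. □

*Remark 1* An *$\mathcal L$-factorable* function is the restriction of some $\mathbf f_{\mathcal S}$ to a subset of $D_{\mathcal S}$. Parts 1 and 5 remain true for such a restriction. Proposition 1 then gives the relaxations of $\mathbf f(\mathbf x(\mathbf p))$ described in §1.

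## 5 Conclusion

We have reproved the theorem of Ye and Scott under their original assumption by writing all of their elementary rules in one form. In signed coordinates this form is convex and nondecreasing, so empty arguments need no separate treatment. On nonempty arguments it is a maximum of minima over the enclosure, which gives inclusion monotonicity and validity. The proof of Proposition 2 uses only the stated properties of the interval part and the representation in Lemma 3. It therefore applies to any further operation, with any number of arguments, whose rule has those properties. Rules built from nonseparable estimators, such as the general constructions in [3,8], are not covered.
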